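# Multiple-rule bias and the number of datasets needed to compare minimum-error classification rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Choosing the classifier with the smallest estimated error makes that estimate optimistic. Yousefi, Hua and Dougherty (2011) recommended averaging over $K$ datasets. They proved that the bias then tends to zero if the error estimators are unbiased, and left open how many datasets are needed.

**Results:** We answer this question, up to a logarithmic factor, for rules that choose among $m$ candidate classifiers by minimum empirical error on $N$ points. Put $\delta=\sqrt{\log(2m)/N}$, and let $\delta$ and $\eta/\delta$ be below small constants. In the worst case, the number of datasets needed to choose among $M\ge2$ such rules with expected loss at most $\eta$ is of order
$$\frac{\log m\,\log M}{N\eta^2}.$$
The lower bound holds for every method that sees at most $N+\delta^{-2}$ points per dataset. The upper bound has an additional factor $\log^4(e\delta/\eta)$. It assumes only that some candidate of each rule has error at most $1/2$, and it uses $\lfloor1/\delta\rfloor\le\sqrt N$ further points per dataset. When $K\le\log(2M)/\delta$, the rules may be trained on those points too. The main tool is a new error estimator. For every integer $q\ge1$, its bias is $O(e^{-q}\delta)$ and its root-mean-square error is $O(q^2\delta)$, under arbitrary dependence among the candidates.

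## 1 INTRODUCTION

An investigator who tries many classifiers and reports the smallest estimated error will usually report too small a number (Boulesteix and Strobl, 2009; Varma and Simon, 2006). Yousefi *et al.* (2011) called this multiple-rule bias and studied its growth with the number of rules. Their remedy was to average each rule's estimated error over $K$ populations before choosing. They noted that their convergence theorem gives no rate, and that averaging abandons the comparison of rules on individual populations.

For unbiased estimators with values in $[0,1]$, Hoeffding's inequality gives the rate $\sqrt{\log(2M)/K}$ for $M$ rules. This bound counts a whole dataset as one observation. For rules about which nothing is known, limitations of this kind are unavoidable (Luo and Barber, 2024). The question is how much more a dataset is worth when the rule itself selects among many classifiers, as happens when a gene or a tuning parameter is chosen.

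The familiar estimators do not settle this question. The minimum empirical error has a bias that averaging does not reduce. Nested leave-one-out estimation is unbiased for training on all but one point, but its variance can be large. Indeed, Nachum *et al.* (2025) show that $k$-fold cross-validation of empirical risk minimization on $n$ points has worst-case mean-square error at least of order $\sqrt k/n$. Shah and Li (2026) establish a corresponding cost of exact unbiasedness for a fixed pool of Gaussian candidates, and leave growing pools open. Viakhirev *et al.* (2026) give sharp bounds on the size of the bias. Tibshirani and Tibshirani (2009) propose an inexpensive correction for it.

The closest positive result is that of Chen *et al.* (2025). In their basic model, each of many units is accepted or rejected by thresholding a Gaussian observation. A sinc kernel estimates the value of these decisions with exponentially small bias, which gives a nearly parametric rate, while the analogue of cross-validation has rate $K^{-2/5}$. With $m$ dependent candidates, smoothing in each candidate's direction would produce $m$ correction terms, whose sum must then be controlled.

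We show that a suitable one-sided correction has at most one nonzero term, whatever the number of candidates and their dependence. The resulting estimator needs no Gaussian approximation and pays only $\sqrt{\log m}$ for the size of the search. A lower bound shows that this factor survives averaging and multiplies the cost $\sqrt{\log M}$ of comparing rules. With a single rule, the estimator also allows each population to choose its own classifier.

Two ingredients have precedents. Adding points that a solution already satisfies leaves the solution unchanged, and Campi and Garatti (2008) use this to compute moments of the violation probability in scenario optimization. Polynomial approximation is an established way to estimate nonsmooth functionals (Cai and Low, 2011).

## 2 SYSTEMS AND METHODS

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$, and $\|X\|_{\psi_2}=\inf\{s>0:Ee^{X^2/s^2}\le2\}$.

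### 2.1 Minimum-error rules

Let $\psi_1,\psi_2,\dots$ be a finite or countable list of binary classifiers. They may be fixed in advance, or designed by arbitrary methods on independent data, on which we then condition. Let $a_i$ be the probability that $\psi_i$ is correct under the feature-label distribution $F$. Write $S_k$ for the first $k$ points of an independent sample from $F$.

For a sample $T$, the *winner* $I(T)$ is the first index whose classifier makes the fewest errors on $T$. The *minimum-error rule* outputs $\psi_{I(T)}$. With $I=I(S_N)$, its true error and expected true error are
$$\varepsilon_{\rm true}=1-a_I,\qquad R=E[\varepsilon_{\rm true}].$$
Let $\hat a_i$ be the empirical accuracy of $\psi_i$ on $S_N$, and put $D=\sup_i|\hat a_i-a_i|$. We use the following condition.

**Condition A.** Some $a_i$ is at least $1/2$, and $E[D]\le\delta$ for a given $\delta\in[N^{-1/2},1]$.

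The first part can be ensured by listing the two constant classifiers. For $m\ge2$ candidates one may take $\delta=\sqrt{\log(2m)/N}$. For a list of VC dimension $d\ge1$ one may take $\delta=C\sqrt{d/N}$. In both cases the value must be at most one. We set
$$t=\lfloor1/\delta\rfloor,\qquad n=N+t,$$
so that $1/(2\delta)\le t\le\sqrt N$. For example, $m=36$ and $N=57$ give $t=3$ and $n=60$.

### 2.2 Comparison over several populations

Suppose that we have independent datasets from arbitrary populations $F_1,\dots,F_K$ and wish to compare $M$ minimum-error rules. The candidate lists may depend on the rule and on the population. Let $R_j$ be the expected true error of rule $j$, averaged over the $K$ populations.

Given estimates $\hat R_j$, let $J$ minimize $\hat R_j$. The multiple-rule bias and the expected loss from the choice are
$$B=E[\hat R_J-R_J],\qquad \mathrm{Regret}=E[R_J]-\min_jR_j.$$
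Both are controlled by the uniform error $\mathcal E=E\max_j|\hat R_j-R_j|$:
$$|B|\le\mathcal E,\qquad \mathrm{Regret}\le2\mathcal E.\tag{1}$$
We write $\kappa=K/\log(2M)$.

### 2.3 The error estimator

For a sample $T$ of size $N$, let $b(T)$ be the larger of $1/4$ and the winner's empirical accuracy on $T$. For $r=0,\dots,t$, define
$$U_r=\binom{N+r}{r}^{-1}\sum_{\substack{A\subset S_{N+r}\\|A|=r}}\frac{\mathbf 1\{\psi_{I(S_{N+r}\setminus A)}\text{ is correct at every point of }A\}}{b(S_{N+r}\setminus A)^{\,r-1}}.\tag{2}$$
Subsets here are subsets of sample positions. Thus $U_0=b(S_N)$, and $U_1$ is the leave-one-out accuracy on $S_{N+1}$.

Put $b=b(S_N)$ and $\rho=a_I/b$. Lemma A.1 shows that
$$E[U_r]=E[b\rho^r],\qquad 0\le U_r\le e^4.\tag{3}$$
The identity is immediate, and the bound is the essential point. Individual summands in (2) can be exponentially large in $r$, but all nonzero summands come from one classifier.

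Fix an integer $q\ge1$. Choose weights $\alpha_0,\dots,\alpha_t$ that minimize $\sum_r|\alpha_r|$ subject to
$$\sum_{r=0}^t\alpha_rP(r)=P(1)-P(0)\quad\text{for all polynomials $P$ of degree at most }q.\tag{4}$$
This is a linear program that does not involve the data. Our estimator is
$$\hat\varepsilon=1-U_0-\sum_{r=0}^t\alpha_rU_r.\tag{5}$$
It recovers $E[a_I-b]=E[b(\rho-1)]$ from the values (3), which depend smoothly on $r$. For $q=1$ the correction is simply $(U_t-U_0)/t$.

Each $U_r$ has a direct interpretation. Delete at random $r$ points that the winner on $S_{N+r}$ classifies correctly, and check whether it still wins. Then $U_r$ is the probability that it does, times the explicit factor in (A.1).

## 3 RESULTS AND DISCUSSION

All proofs are in Appendix A.

### 3.1 A single dataset

**THEOREM 1.** *Under Condition A, for every $q\ge1$,*
$$|E[\hat\varepsilon]-R|\le Ce^{-q}\delta,\qquad \|\hat\varepsilon-R\|_{\psi_2}+\|\hat\varepsilon-\varepsilon_{\rm true}\|_{\psi_2}\le Cq^2\delta.$$

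Used as an ordinary test set, the $t$ additional points would give an error of order $t^{-1/2}$. The estimator (5) gives an error of order $q^2/t$. For fixed $q$, these points therefore provide the precision of a test set of size $t^2$, at the price of the stated bias.

### 3.2 Averaging over different populations

Let $\hat R_j$ be the average of (5) over the $K$ datasets for rule $j$.

**THEOREM 2.** *Suppose that every rule satisfies Condition A on every population, with a common $\delta$. Let $\kappa\ge1$ and $q=\lceil\log(e\kappa)\rceil$.*

*(i) We have*
$$\mathcal E\le C\delta\sqrt{\frac{\log(2M)}K}\,\log^2(e\kappa).\tag{6}$$
*The same bound holds if $R_j$ is replaced by the average of the realized true errors of rule $j$.*

*(ii) Suppose also that each list has at most $m$ members, where $m\ge2$, that $\delta=\sqrt{\log(2m)/N}$, and that $\kappa\le1/\delta$. Then (6) also holds when $R_j$ is the average expected true error of rule $j$ trained on all $n$ points.*

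By (1), this bounds both the multiple-rule bias and the regret.

The case $M=1$ addresses the drawback of averaging mentioned in the Introduction. Each population may select a different winner among $m$ classifiers. The average true error of these winners is still estimated to within $C\sqrt{\log(2m)/(NK)}\log^2(eK)$. Up to the last factor, this is the usual bound for forcing all populations to share one winner.

The next theorem shows that only the factor $\log^2(e\kappa)$ can be improved. Its rules perform elementary feature selection. There are $M$ panels of $m$ binary features. Rule $j$ predicts the label by the feature in panel $j$ that agrees with it most often on $N$ points.

**THEOREM 3.** *There is an absolute $c_0>0$ with the following property. Let $m,M\ge2$, $K\ge1$ and $\delta^2=\log(2m)/N\le c_0$. Suppose that each dataset has between $N$ and $N+\delta^{-2}$ points. For every method of choosing one of the $M$ rules, possibly randomized, there are populations satisfying Condition A on which*
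$$\mathrm{Regret}\ge c\,\delta\min\left\{1,\sqrt{\frac{\log(2M)}K}\right\}.\tag{7}$$
*The same lower bound holds for the worst-case uniform error $\mathcal E$ of any estimators, and in that form it also holds for $M=1$.*

Solving (6) and (7) for $K$ gives the number of datasets.

**COROLLARY 4.** *Let $m,M\ge2$, $\delta^2=\log(2m)/N\le c_0$ and $0<\eta<c\delta$. Consider $M$ minimum-error rules trained on $N$ points, each with $m$ candidates satisfying Condition A, and datasets of size $N+\lfloor1/\delta\rfloor$. To guarantee regret at most $\eta$ for all such rules and populations, it is necessary that*
$$K\ge c\,\frac{\log m\,\log M}{N\eta^2}.$$
*It is sufficient that*
$$K\ge C\,\frac{\log m\,\log M}{N\eta^2}\,\log^4\frac{e\delta}{\eta},$$
*and then also $|B|\le\eta$.*

If each of the $mM$ classifiers were evaluated as a fixed choice across all populations, the cost would be the sum $\log m+\log M$. Selecting within each population turns this sum into a product. In the worst case a dataset is worth about $N/\log m$ observations.

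### 3.3 Nested cross-validation

No choice of the number of folds attains the dependence on $K$ in (6), even with two candidates. Consider any cross-validation estimator that averages over splits with $p$ test points, with the selection repeated on each training part. The splits may be fixed or drawn independently of the data.

**PROPOSITION 5.** *Let the candidates be the two constant classifiers. Let $n$ be sufficiently large, $1\le p\le n/2$ and $K\le n$. There is a population such that the average of the cross-validation estimates over $K$ datasets of size $n$ has root-mean-square error at least $cn^{-1/2}K^{-2/5}$ for the expected true error at sample size $n$.*

For the same target and $K\le c\sqrt n$, Theorem 2(ii) gives order $n^{-1/2}K^{-1/2}\log^2(eK)$. The majority example is that of Nachum *et al.* (2025). The exponent $2/5$ matches the one in Chen *et al.* (2025).

### 3.4 Jointly normal error estimates

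The construction also applies to the minimum of arbitrary error estimates, including cross-validation estimates, if they are modelled as jointly normal. No additional sample points are then needed.

Let $X\sim\mathcal N(\mu,\Sigma)$ be a vector of $m\ge2$ error estimates. The matrix $\Sigma$ is known, may be singular, and has diagonal entries at most $\sigma^2$, where $\sigma>0$. Let $I(x)$ be the first index minimizing $x_i$. Write $I=I(X)$ and $\Delta=X_I-\mu_I$. For unbiased estimates, $\Delta$ is the deviation studied by Yousefi *et al.* (2011). With $e_i$ the coordinate vectors, define
$$U(s)=\sum_{i=1}^m\mathbf 1\{I(X+s\Sigma e_i)=i\},\qquad s\ge0.$$

**THEOREM 6.** *For every $s\ge0$, $U(s)\in\{0,1\}$ and*
$$E[U(s)]=E\exp\left(s\Delta-s^2\Sigma_{II}/2\right).\tag{8}$$
*Put $\delta=\sigma\sqrt{\log(2m)}$. For every $q\ge1$ there is an estimator satisfying the bounds of Theorem 1, with $\mu_I$ in place of $\varepsilon_{\rm true}$ and $E[\mu_I]$ in place of $R$. Consequently Theorem 2(i) holds in this model.*

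If $\Sigma=\sigma^2\mathrm{Id}$, then $U(s)$ indicates that the winner leads by more than $s\sigma^2$. Equation (8) then says that the distribution of the observed winning margin determines the whole distribution of the deviation. Its first derivative is a form of Stein's formula for discontinuous selection (Tibshirani, 2015). The directions $\Sigma e_i$ are those used in conditional inference on winners (Andrews *et al.*, 2024).

### 3.5 Concluding remarks

For minimum-error rules, averaging over small datasets can remove multiple-rule bias at a nearly parametric rate, even when each population makes its own selection. The required number of datasets is governed by the product of the logarithms of the two search sizes.

The results have four limitations.

- A factor $\log^2(e\kappa)$ separates the upper and lower bounds.
- For rules trained on the entire dataset, we prove (6) only for finite lists and $\kappa\le1/\delta$.
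- The distribution-free results do not cover rules that select by another criterion on the same sample, such as a $t$-statistic or a cross-validation error. Theorem 6 covers the latter only under its normal model.
- The constants given by the proofs are large, and we make no claim about numerical performance at a particular sample size.

## APPENDIX A

We use the Hoeffding, Bernstein, bounded-differences, Efron–Stein and Gaussian concentration inequalities (Boucheron *et al.*, 2013). We also use Markov's polynomial inequality: if $P$ has degree at most $q$, then
$$\max_{[0,T]}|P'|\le(2q^2/T)\max_{[0,T]}|P|.$$

### A.1 The estimator

**LEMMA A.1.** *The relations (3) hold for $0\le r\le t$.*

PROOF. For each fixed $A$, its $r$ points are independent of the remaining $N$ points. Each summand of (2) therefore has expectation $E[a_I^rb^{1-r}]=E[b\rho^r]$.

Write $T=S_{N+r}$, and suppose that the summand for $A$ is nonzero. Restoring $A$ gives $r$ more correct predictions to the winner on $T\setminus A$, and at most $r$ to any competitor. Since ties are broken in a fixed order, $I(T\setminus A)=I(T)$.

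Let $\psi_{I(T)}$ be correct at $z+r$ points of $T$. If $z<0$, all summands vanish. Otherwise every contributing $A$ is a subset of these $z+r$ points, and has $b(T\setminus A)=b_z:=\max(z/N,1/4)\le1$. Hence
$$U_r\le b_z^{1-r}\frac{\binom{z+r}{r}}{\binom{N+r}{r}}=b_z^{1-r}\prod_{l=1}^r\frac{z+l}{N+l}.\tag{A.1}$$
Each factor in the product is at most $b_z(1+4l/N)$. Thus $U_r\le\exp(2r(r+1)/N)\le e^4$, because $r^2\le N$. □

**LEMMA A.2.** *The weights satisfy $\sum_r|\alpha_r|\le\min(2,4q^2/t)$.*

PROOF. The choice $\alpha_0=-1$, $\alpha_1=1$, with all other weights zero, satisfies (4). This proves the claim when $t<2q^2$.

Let $t\ge2q^2$. By linear programming duality, it suffices to show that $|P(1)-P(0)|\le4q^2/t$ whenever $P$ has degree at most $q$ and $|P|\le1$ on $\{0,\dots,t\}$. We follow the argument of Ehlich and Zeller (1964). If $H=\max_{[0,t]}|P'|$, then $|P|\le1+H/2$ on $[0,t]$. Markov's inequality gives $H\le2q^2/t+H/2$, so $H\le4q^2/t$. □

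PROOF OF THEOREM 1. The bounded-differences inequality gives
$$Ee^{s(D-ED)}\le e^{s^2/(8N)}\quad\text{for all real }s.$$
In particular, $\|D\|_{\psi_2}\le C\delta$ and $Ee^{20tD}\le C$.

By (3),
$$R-E[\hat\varepsilon]=E[b\,\phi(\rho)],\qquad \phi(\rho)=\sum_r\alpha_r\rho^r-\rho+1.$$
If $q\ge t$, polynomials of degree at most $q$ interpolate any values on $\{0,\dots,t\}$, so $\phi=0$. Assume $q<t$. We claim that
$$|\phi(\rho)|\le Ct^{-1}e^{-q}e^{20tD}.\tag{A.2}$$

First suppose $D\le1/8$. Then $b=\hat a_I\ge3/8$ and $a_I\ge1/4$, so $x=\log\rho$ satisfies $|x|\le4D$. For $0\le r\le t$, the remainder of the degree-$q$ Taylor polynomial of $r\mapsto e^{rx}$ is at most
$$\sum_{l>q}\frac{(r|x|)^l}{l!}\le\left(\frac r{4t}\right)^{q+1}e^{4t|x|}.$$
By (4), the Taylor polynomial contributes nothing to $\phi$. Lemma A.2 therefore gives
$$|\phi(\rho)|\le\frac{4q^2+1}{t}\,4^{-q-1}e^{16tD},$$
which implies (A.2).

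Next suppose $D>1/8$. Since $a_I\le b+D$ and $b\ge1/4$, we have $\rho\le e^{4D}$. Lemma A.2 gives
$$|\phi(\rho)|\le3e^{4tD}\le3e^{-2t}e^{20tD}.$$
As $e^{-2t}\le e^{-q}/t$, (A.2) follows again. Taking expectations proves the bias bound.

Finally, let $a^*=\sup_ia_i\ge1/2$. Then $|b-a^*|\le D$ and $|a_I-a^*|\le2D$. Lemmas A.1 and A.2 give
$$|\hat\varepsilon-(1-a^*)|\le D+4e^4q^2/t.$$
Both $\psi_2$ bounds follow. □

### A.2 Averaging, and training on the full sample

Qualitative stability of empirical minimizers under small changes of the sample was proved by Caponnetto and Rakhlin (2006). We need a quantitative version that is uniform in $m$ and $F$.

**LEMMA A.3.** *Suppose there are at most $m$ candidates, where $m\ge2$. Let $L=\log(2m)$ and $\delta=\sqrt{L/N}\le1$. Put $I'=I(S_n)$. For every $y\ge1$,*
$$E|a_{I'}-a_I|\le C\delta\left(\sqrt{y\delta}+e^{-y}\right).$$

PROOF. Let $v_{ij}$ be the probability that $\psi_i$ and $\psi_j$ disagree, and put $v=v_{II'}$. We first show that $E\sqrt v\le C\sqrt\delta$.

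Draw $t$ fresh points. Let $W$ be the number of them classified correctly by $\psi_{I'}$, minus the corresponding number for $\psi_I$. Let $G(k)$ be the expected largest number of correct predictions on $k$ points. Averaging over subsamples shows that $G(k)/k$ is nonincreasing.

On $S_n$, $\psi_{I'}$ does at least as well as $\psi_I$. On all $N+2t$ points, the best candidate therefore beats $\psi_I$ by at least $W_+$. Hence
$$E[W_+]\le G(N+2t)-G(N)-2tE[a_I]\le2t\left(G(N)/N-E[a_I]\right)\le2t\delta.$$
The expected regret of $I'$ relative to the best candidate is at most $2\delta$, so $E[W]\ge-2t\delta$. It follows that
$$E|W|=2E[W_+]-E[W]\le6t\delta\le6.$$

Given $S_n$, $W$ is a sum of $t$ independent, identically distributed variables in $\{-1,0,1\}$, each nonzero with probability $v$. Its conditional second moment $s$ is at least $tv$, and its conditional fourth moment is at most $C(s^2+s)$. Hölder's inequality gives
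$$E[\,|W|\mid S_n]\ge\frac{cs}{\sqrt{1+s}}\ge c(\sqrt{tv}-1).$$
Thus $E\sqrt v\le C/\sqrt t\le C\sqrt\delta$.

Now apply Bernstein's inequality to all pairs of candidates, on both $S_N$ and $S_n$. A union bound yields a random $Y\ge0$, with $P(Y>2L+u)\le e^{-u}$ for $u\ge0$, such that each empirical accuracy difference is within $\sqrt{2v_{ij}Y/N}+2Y/N$ of $a_i-a_j$. Since $I$ wins on $S_N$ and $I'$ wins on $S_n$,
$$|a_{I'}-a_I|\le\sqrt{2vY/N}+2Y/N.$$
Finally, $E[Y]\le CL$ and
$$E\sqrt{vY}\le\sqrt{2L+y}\,E\sqrt v+E\sqrt{(Y-2L-y)_+}\le C\sqrt{Ly\delta}+e^{-y}.$$
These bounds prove the lemma. □

PROOF OF THEOREM 2. By Theorem 1 and independence of the datasets, each $\hat R_j-R_j$ has mean of absolute value at most $Ce^{-q}\delta$. After centring, it has $\psi_2$ norm at most $Cq^2\delta/\sqrt K$. The maximal inequality for sub-Gaussian variables needs no independence among the rules, and gives
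$$\mathcal E\le Ce^{-q}\delta+Cq^2\delta/\sqrt\kappa.$$
This proves (6). The same argument applies to realized true errors.

For (ii), take $y=\log(e\kappa)$ in Lemma A.3. When $\kappa\le1/\delta$, training on $n$ points changes each $R_j$ by at most $C\delta\sqrt{\log(e\kappa)/\kappa}$. □

### A.3 The lower bound

Put $L=\log(2m)$. Consider one panel. The label is uniform, and the indicators that the features agree with it are independent of one another and of the label. A *good* feature has accuracy $1/2+\gamma$, and a *bad* feature has accuracy $1/2$.

Let $\xi\in\{0,1\}^m$ record which features are good. Let $g(\xi)$ be the probability that the winner on $N$ points is good. The expected true error of the rule is $1/2-\gamma g(\xi)$.

For $0\le\theta\le1$, let $\Pi_\theta$ make each feature good independently with probability $\pi(1+\theta)$. Let $P_\theta$ be the resulting marginal law of a dataset with between $N$ and $N+\delta^{-2}$ points.

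**LEMMA A.4.** *If $m$ is sufficiently large and $\delta$ is sufficiently small, there are $\gamma\asymp\delta$ and $\pi\le1/4$ such that, for $0\le\theta\le1$:*

*(a) $E_{\Pi_\theta}g-E_{\Pi_0}g\ge c\theta$;*

*(b) $1+\chi^2(P_\theta\|P_0)\le e^{C\theta^2}$;*

*(c) $\mathrm{Var}_{\Pi_\theta}g\le2e^{-cL}$.*

PROOF. *Choice of parameters.* Let $p_0$ be the mass function of $\mathrm{Bin}(N,1/2)$. For $0\le u\le N/4$ with $N/2+u$ an integer, Stirling's formula gives
$$cN^{-1/2}e^{-3u^2/N}\le p_0(N/2+u)\le CN^{-1/2}e^{-2u^2/N}.$$
Let $x$ be the largest integer with $mp_0(x)\ge\delta$, and put $\lambda=\log(x/(N-x))$. The Stirling bounds and the ratio $p_0(z+1)/p_0(z)=(N-z)/(z+1)$ show that
$$x-N/2\asymp\sqrt{NL},\qquad\lambda\asymp\delta,\qquad p_0(x)\asymp\lambda/m.$$
With $h=\lceil1/\lambda\rceil$, we also have
$$p_0(z)\le p_0(x)e^{-\lambda(z-x)}\ \text{ for all }z,\qquad p_0(z)\ge cp_0(x)\ \text{ for }x\le z\le x+2h.\tag{A.3}$$
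The first inequality holds because $x$ is a mode of $\mathrm{Bin}(N,x/N)$. The second holds because consecutive ratios in that range are at least $e^{-C\lambda}$.

Set $\beta=3\lambda/4$ and $\gamma=\frac12\tanh(\beta/2)$. Since $x/N=\frac12+\frac12\tanh(\lambda/2)$,
$$\gamma\asymp\delta,\qquad x-N(1/2+\gamma)\ge c\sqrt{NL}.$$
Let $p_1$ be the mass function of $\mathrm{Bin}(N,1/2+\gamma)$, and put $\Lambda=p_1/p_0$ and $\pi=1/\Lambda(x)$. Then $\pi\Lambda(z)=e^{\beta(z-x)}$.

The function $\log\Lambda$ is affine and increasing. At $N(1/2+\gamma)$ it equals the Kullback–Leibler divergence of $p_1$ from $p_0$, which is at least $2N\gamma^2$. Hence $\pi\le e^{-cL}$.

Let $Z_0\sim p_0$ and $Z_1\sim p_1$. Summing geometric series in (A.3) gives
$$P(Z_0>x)+\pi P(Z_1>x)\le C/m,\tag{A.4}$$
$$P(x<Z_0\le x+h)\ge c/m,\qquad\pi P(Z_1>x+h)\ge c/m,\tag{A.5}$$
$$E\min\{\pi^2\Lambda(Z_0)^2,\ \pi\Lambda(Z_0)\}\le C/m.\tag{A.6}$$
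Both tails in (A.6) are summable because $\beta<\lambda<2\beta$.

*Part (a).* Couple the two experiments as follows. Independently, each feature is good in both with probability $\pi$, *upgraded* with probability $\pi\theta$, and otherwise bad in both. An upgraded feature has count of correct predictions $Z_0$ in the first experiment and $Z_1\ge Z_0$ in the second. All other counts are unchanged. If the first winner is good, the second winner is therefore good too.

For distinct $i$ and $i'$, consider the event that:

- feature $i$ is bad in both experiments and has count in $(x,x+h]$;
- feature $i'$ is upgraded, with $Z_0\le x$ and $Z_1>x+h$;
- all remaining counts in the second experiment are at most $x$.

On this event the winner changes from bad to good. By (A.4) and (A.5), its probability is at least
$$\frac cm\cdot\frac{\theta(c-C\pi)}m\cdot(1-C/m)^{m-2}\ge\frac{c\theta}{m^2}.$$
The $m(m-1)$ events are disjoint, which proves (a).

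*Part (b).* For one feature, the likelihood ratio of good against bad on the whole dataset is $\tilde\Lambda=\Lambda(Z_0)\Lambda'$. Here $\Lambda'$ comes from the additional points. Under the bad law it is independent of $Z_0$, has mean one, and has second moment at most $(1+4\gamma^2)^{\delta^{-2}}\le C$.

Under $\Pi_0$, the posterior probability that the feature is good is
$$u=\frac{\pi\tilde\Lambda}{1-\pi+\pi\tilde\Lambda}.$$
The ratio of this feature's marginal laws under $\Pi_\theta$ and $\Pi_0$ is $1+\theta(u-\pi)/(1-\pi)$. Since $E_{P_0}u=\pi$, their $\chi^2$ divergence is at most
$$4\theta^2E_{P_0}[u^2]\le8\theta^2E_{\rm bad}\min\{\pi^2\tilde\Lambda^2,\pi\tilde\Lambda\}\le C\theta^2/m.$$
The last step integrates over $\Lambda'$ inside the minimum and applies (A.6). Multiplying over the $m$ independent features proves (b).

*Part (c).* Let $s_i(\xi)$ be the probability that feature $i$ wins when it is made good and the other types are as in $\xi$. The coupling above shows that making $i$ good changes $g$ by an amount in $[0,s_i(\xi)]$.

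Let $x_0$ be the midpoint of $N(1/2+\gamma)$ and $x$. Hoeffding's inequality gives $P(Z_1\ge x_0)\le e^{-cL}$. Monotonicity of $p_0$ on $[N/2,N]$ gives
$$P(Z_0\ge x_0)\ge\lfloor x-x_0\rfloor p_0(x)\ge cL/m.$$
If $i$ wins, either its count is at least $x_0$ or all other counts are below $x_0$. Therefore
$$s_i(\xi)\le P(Z_1\ge x_0)+P(Z_0<x_0)^{m-1}\le2e^{-cL}.$$
By the Efron–Stein inequality,
$$\mathrm{Var}\,g\le\sum_i\pi(1+\theta)E[s_i^2]\le2e^{-cL}\sum_i\pi(1+\theta)E[s_i].$$
The last sum equals $E[g]\le1$. □

PROOF OF THEOREM 3. If $\kappa<1$, retain $M'=\max(2,\lfloor e^K/2\rfloor)$ panels and make the others copies of the first. Then $K/\log(2M')\in[1/2,2]$. It therefore suffices to prove the bound $c\delta/\sqrt\kappa$ when $\kappa\ge1/2$.

First let $m\ge m_0$, where $m_0$ is a large absolute constant chosen below. Put $\theta=c_1/\sqrt\kappa$ for a small absolute $c_1$. Generate all panels in all populations independently. Under $Q_0$, every panel has prior $\Pi_0$. Under $Q_j$, panel $j$ has prior $\Pi_\theta$ in every population, and the others have prior $\Pi_0$.

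By Lemma A.4(b), $c_1$ can be chosen so that the marginal data laws satisfy
$$1+\chi^2(Q_j\|Q_0)\le e^{CK\theta^2}\le M^{1/2}.$$
Let $J$ be the rule chosen by the method. Two applications of Cauchy–Schwarz give
$$\frac1M\sum_jQ_j(J=j)\le\frac{M^{1/4}}M\sum_jQ_0(J=j)^{1/2}\le M^{-1/4}<0.85.$$
Fix $j$ with $Q_j(J\ne j)\ge0.15$, and work under $Q_j$.

The $R_l$ are now random, because the populations are random. By Lemma A.4(a), $E[R_l]-E[R_j]\ge c\gamma\theta$ for $l\ne j$. We must show that their fluctuations are smaller than this gap.

A centred variable $V$ with $|V|\le1$ and variance at most $\omega$ satisfies, for every $S>0$ and every real $s$,
$$Ee^{sV}\le\exp\left(s^2\max\{\omega e^S,1/S\}\right).$$
For $|s|\le S$ this follows from Taylor's formula, and for $|s|>S$ from $|V|\le1$. By Lemma A.4(c), $g-E[g]$ thus has moment generating function at most $e^{\zeta s^2}$, where $\zeta$ can be made arbitrarily small by increasing $m_0$. Independence across populations gives
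$$E\max_l|R_l-E[R_l]|\le2\gamma\sqrt{\zeta/\kappa}.$$
Consequently,
$$E[R_J-\min_lR_l]\ge0.15\,c\gamma\theta-4\gamma\sqrt{\zeta/\kappa}\ge c\delta/\sqrt\kappa$$
once $m_0$ is large enough. Some fixed choice of populations has regret at least this average.

For $m<m_0$, make the features within each panel identical. Under $Q_0$, all have accuracy $1/2$. Under $Q_j$, panel $j$ has accuracy $1/2+\theta/(2\sqrt N)$. Each dataset has at most $2N$ points, so $1+\chi^2(Q_j\|Q_0)\le e^{2K\theta^2}$. The same testing argument gives regret at least $c\theta/\sqrt N\ge c\delta/\sqrt\kappa$.

The bound for $\mathcal E$ follows from (1). For $M=1$, apply any proposed estimator separately to two panels and use the result for $M=2$. □

### A.4 Cross-validation and the normal model

PROOF OF PROPOSITION 5. Code the labels as $\pm1$. The rule is majority vote with a fixed convention for ties. Put $p_*=nK^{-2/5}/4$.

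Suppose first that $p\ge p_*$. Let the label $+1$ have probability $1/2+1/(2\sqrt n)$. By the Berry–Esseen theorem, the rule trained on $k\in[n/2,n]$ points chooses $+1$ with probability $\Phi(\sqrt{k/n})+O(n^{-1/2})$, where $\Phi$ is the standard normal distribution function. The bias of cross-validation is therefore at least
$$n^{-1/2}\left(cp/n-Cn^{-1/2}\right).$$
Since $p\ge n^{3/5}/4$, this is at least $cn^{-1/2}K^{-2/5}$ for large $n$.

Now suppose that $p<p_*$, and take uniform labels. Condition on the splits. The estimator has mean $1/2$, and averaging it over permutations of the sample can only reduce its variance. This average is complete leave-$p$-out estimation.

Put $k=n-p$. Let $W_l$ be the sum of the squared degree-$l$ Fourier coefficients of majority on $k$ points. Expanding in monomials of the labels shows that the variance of complete leave-$p$-out estimation is
$$\frac14\sum_lW_l\frac{\binom kl}{\binom n{l+1}}=\frac14\sum_lW_l\,\frac{l+1}n\,\frac{\binom kl}{\binom{n-1}l}.$$
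For odd $k$ and odd $l\le k$, it is known that $W_l\ge cl^{-3/2}$ (O'Donnell, 2014, Section 5.3). For even $k$, the rule is majority on $k+1$ points with one vote fixed. This multiplies the odd-degree weight by $1-l/(k+1)$, so the bound persists for odd $l\le k/2$.

The last ratio of binomial coefficients is at least $1/2$ for $l\le n/(4p)$. Summing over these odd $l$ gives variance at least $c/\sqrt{np}$. The average over $K$ datasets thus has variance at least
$$\frac{c}{K\sqrt{np_*}}\ge cn^{-1}K^{-4/5}.\qquad\square$$

PROOF OF THEOREM 6. Clearly $U(0)=1$. Let $s>0$, and suppose that the terms for $i$ and $j$ both equal one. Then
$$X_i+s\Sigma_{ii}\le X_j+s\Sigma_{ij},\qquad X_j+s\Sigma_{jj}\le X_i+s\Sigma_{ij}.$$
Adding gives $(e_i-e_j)^T\Sigma(e_i-e_j)\le0$, so $\Sigma e_i=\Sigma e_j$. The two shifted vectors coincide, and hence $i=j$.

The law of $X+s\Sigma e_i$ has density $\exp(s(x_i-\mu_i)-s^2\Sigma_{ii}/2)$ relative to the law of $X$, even for singular $\Sigma$. Summing over $i$ proves (8).

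Let $f(s)$ be the right side of (8). It is an entire function, and $f'(0)=E[\Delta]$. Put $T=1/\delta$ and $D=\max_i|X_i-\mu_i|$. Gaussian concentration gives $\|D\|_{\psi_2}\le C\delta$, so $|f|\le C$ on the complex disc of radius $4T$. By Cauchy's estimate, the degree-$q$ Taylor polynomial of $f$ approximates it on $[0,T]$ to within $C4^{-q}$.

Markov's inequality and finite-dimensional duality provide finitely many nodes $s_l\in[0,T]$ and weights $\alpha_l$ such that
$$\sum_l|\alpha_l|\le2q^2/T,\qquad \sum_l\alpha_lP(s_l)=P'(0)$$
for every polynomial $P$ of degree at most $q$. Define
$$\hat\varepsilon=X_I-\sum_l\alpha_lU(s_l).$$
Its bias for $E[\mu_I]$ is at most $Cq^24^{-q}\delta\le Ce^{-q}\delta$. Also,
$$|\hat\varepsilon-\mu_I|\le D+2q^2\delta,\qquad 0\le\mu_I-\min_i\mu_i\le2D.$$
These give both $\psi_2$ bounds. The proof of Theorem 2(i) then applies unchanged. □
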